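\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\Ind}[1]{\mathbb{I}\{{#1}\}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Unit-Gain Adaptive Filtering\\ with Applications to Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

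\begin{abstract}
The LMS filter has unit $H^\infty$ gain: on every data sequence, the energy of its error on the clean signal is at most the energy of the noise, plus a term that does not grow with the length $T$ of the sequence. Hassibi, Sayed, and Kailath showed that backpropagation has this property locally, and left open which nonlinear models admit a global guarantee.

We prove that a model admits a unit-gain filter if and only if its ball of radius $R$ has sequential Rademacher complexity $O(R\sqrt{T})$, and we determine the best additive term up to an absolute factor. To apply this criterion to neural networks, we prove complexity bounds with no logarithmic factor in $T$. Sigmoidal networks of any depth with norm-bounded weights have unit gain, with an additive term independent of their widths and input dimension. For ReLU networks with one hidden layer and $d$ inputs, the optimal additive term is of order exactly $\ln d$. The lower bound holds with two hidden units and no noise, and it also shows that the sequential contraction inequality must lose a logarithmic factor. Our filters are not computationally efficient.
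\end{abstract}

\section{Introduction}
An adaptive filter receives a stream of inputs $x_t$ with noisy outputs $y_t$, and tries to predict each clean output before the noisy one arrives. The best known example is the LMS, or Widrow-Hoff, rule. \citet{HSK96} explained its robustness through a deterministic inequality. If $\norm{x_t}_2 \le X$, then the predictions $\hy_t$ of LMS, started at $w_0$ with step size $1/X^2$, satisfy
\begin{equation}
\label{eq:lms}
    \sum_{t=1}^T \bigl(\hy_t - w^\top x_t\bigr)^2
\le
    \sum_{t=1}^T \bigl(y_t - w^\top x_t\bigr)^2 + X^2\norm{w-w_0}_2^2
\end{equation}
for all $w$, all outputs, and all $T$. The noise may be biased and unbounded, yet its energy is never amplified. In the language of robust control, LMS has $H^\infty$ gain one, which is the least possible. \citet{KWH06} extended~\eqref{eq:lms} to $p$-norms and to generalized linear models. \citet{OCC15} derived filtering bounds for arbitrary strongly convex regularizers from mirror descent with generic updates, and removed the need to know $X$.

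Much less is known about nonlinear models. \citet{HSK94} posed the corresponding problem for neural networks. They showed that backpropagation is optimal when it starts close to the target and the noise is small, and observed that the models for which the problem has a global solution were unknown. The nonlinear case is also left open by \citet{KWH06}, and the analysis of nonlinear mirror descent by \citet{AH19} is again local. Some special activations allow a network to be embedded in a kernel space \citep{ZLJ16}, where~\eqref{eq:lms} applies, but the norm bounds obtained in this way are at least exponential in the size of the weights.

The theory of online learning does cover arbitrary classes of functions, by means of the sequential Rademacher complexity of \citet{RST15a,RST15b}. However, its regret bounds grow with $T$, and for networks they lose a further factor $\ln^{3/2}T$ per layer. This factor comes from the sequential contraction inequality, and \citet{RST15a} asked whether it can be removed. \citet{BDR21} removed it under a growth condition on the fat-shattering dimension. That route gives no dimension-free bound for networks, because the entropy integral already diverges for the linear functions of the first layer. Bounds independent of $T$ are available for noise-free regression \citep{AHKKV23}, including ReLU networks with a bounded number of units \citep{DMM26}.

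In this paper we characterize the models that admit a unit-gain filter. The condition is that the functions within distance $R$ of the initial guess have sequential Rademacher complexity at most $KR\sqrt{T}$, for all $R$ and $T$. The best coefficient of the additive term is then of order $K^2$ (Theorem~\ref{th:main}). In particular, every model that is Lipschitz in finitely many parameters has unit gain.

The criterion tolerates no logarithm of $T$, so networks need new complexity bounds. We prove that composing any class with a bounded smooth function, such as $\tanh$, costs only an absolute constant (Theorem~\ref{th:smooth}). This gives a global version of~\eqref{eq:lms} for sigmoidal networks of any depth, with no dependence on the widths or the input dimension. The additive term is optimal up to a constant factor per layer.

Rectified networks behave differently. With one hidden layer of any width and $d$ inputs, the best additive term is of order $\ln d$ (Theorems~\ref{th:lip} and~\ref{th:lower}). In infinite dimension, two ReLU units already rule out every finite gain. The same results answer the question of \citet{RST15a} in the negative: composing the Euclidean ball with a Lipschitz function can multiply its sequential Rademacher complexity by a factor of order $\sqrt{\ln\min\{d,T\}}$, and by no more.

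\section{Adaptive filtering with nonlinear models}
\label{sec:def}
A \textsl{model} is a family $\cF$ of real functions on a set $\cX$, together with a penalty $\rho : \cF \to [0,\infty)$ and an initial guess $f_0 \in \cF$ such that $\rho(f_0) = 0$. The same function may occur several times in the family. The setting of \citet{HSK94} is a parametrized family with $\rho(f_w) = \norm{w-w_0}_2$. We write $\cF_R = \{f \in \cF : \rho(f) \le R\}$.

At each step $t = 1,2,\dots$ a deterministic filter observes $x_t \in \cX$, predicts $\hy_t \in \R$, and then observes $y_t \in \R$. It has \textsl{gain} $\gamma$ with coefficient $\Lambda$ if
\begin{equation}
\label{eq:gain}
    \sum_{t=1}^T \bigl(\hy_t - f(x_t)\bigr)^2
\le
    \gamma^2 \sum_{t=1}^T \bigl(y_t - f(x_t)\bigr)^2 + \Lambda\,\rho(f)^2
\end{equation}
for all $f \in \cF$, all $T$, and all data sequences. A gain below one is impossible as soon as two functions of $\cF$ differ at some input: repeat that input and answer $y_t = \hy_t$. We therefore study the excess energy
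\[
    D_T(f) = \sum_{t=1}^T \bigl(\hy_t - f(x_t)\bigr)^2 - \sum_{t=1}^T \bigl(y_t - f(x_t)\bigr)^2~.
\]

\subsection{Notation and preliminary facts}
The letter $c$ denotes a positive absolute constant whose value may change between occurrences. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence is \textsl{predictable} if its $t$-th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity of a class $\cG$, and its normalized supremum, are
\[
    \Rad_T(\cG) = \sup_{x}\, \E \sup_{g \in \cG} \sum_{t=1}^T \sigma_t\, g(x_t)
\qquad\text{and}\qquad
    r(\cG) = \sup_{T \ge 1} \frac{\Rad_T(\cG)}{\sqrt{T}}
\]
where $x$ ranges over the predictable sequences of inputs. Both quantities are monotone in $\cG$, and are unchanged by taking the convex hull or by adding a fixed function. Moreover $r(a\cG) = |a|\,r(\cG)$ and $r(\cG + \cG') \le r(\cG) + r(\cG')$. Hence
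\begin{equation}
\label{eq:hull}
    r\bigl(\mathrm{conv}(\cG \cup -\cG)\bigr) \le 2\,r(\cG) \qquad\text{whenever } 0 \in \cG~.
\end{equation}
The linear class $\cH = \{x \mapsto w^\top x : \norm{w}_2 \le 1\}$ has $r(\cH) \le X$ on inputs of Euclidean norm at most $X$.

We use two standard consequences of the fact that $\exp\bigl(\nu\sum_t \sigma_t h_t - \tfrac{\nu^2}{2}\sum_t h_t^2\bigr)$ has expectation at most one for every predictable $h$. First, if $h$ is selected from $n$ predictable sequences, in a way that may depend on all the signs, then
\begin{equation}
\label{eq:max}
    \E\sum_{t=1}^T \sigma_t h_t \le \frac{\ln n}{\nu} + \frac{\nu}{2}\,\E\sum_{t=1}^T h_t^2 \qquad\text{for all } \nu > 0~.
\end{equation}
Second, if $N(\cG,\ve)$ is the covering number in the uniform norm, Dudley's inequality gives
\begin{equation}
\label{eq:dudley}
    r(\cG) \le c\int_0^\infty \sqrt{\ln N(\cG,\ve)}\,d\ve~.
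\end{equation}

\section{Unit-gain filters}
\label{sec:main}
Any filter can be driven by an arbitrary sequence of real \textsl{updates} $z_t$, by giving it the outputs $y_t = \hy_t + z_t$. Expanding the squares, we find
\begin{equation}
\label{eq:linear}
    D_T(f) = \sum_{t=1}^T \Bigl(2 z_t\bigl(f(x_t) - \hy_t\bigr) - z_t^2\Bigr)~.
\end{equation}
Thus a bound on $D_T$ is a linear regret bound valid for all updates, of the kind proved by \citet[Lemma~1]{OCC15} for mirror descent. Our filter, Algorithm~\ref{alg:filter}, is also a form of mirror descent. Its state is a finite combination $\theta = \sum_s z_s\delta_{x_s}$ of point evaluations, acting on functions by $\langle\theta,f\rangle = \sum_s z_s f(x_s)$. For example, $U(\theta) = \norm{\sum_s z_s x_s}_2^2/X^2$ gives LMS.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a convex potential $U$; set $\theta_1 = 0$
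\FOR{$t=1,2,\dots$}
\STATE Receive $x_t$ and predict $\hy_t = \frac{1}{2}\frac{d}{dz}U(\theta_t + z\delta_{x_t})\big|_{z=0}$
\STATE Receive $y_t$ and set $\theta_{t+1} = \theta_t + (y_t - \hy_t)\,\delta_{x_t}$
\ENDFOR
\end{algorithmic}
\caption{Potential-based filter (for $f_0 = 0$)}
\label{alg:filter}
\end{algorithm}

The potential is built from the following inequality, which extends a bound on $\Rad_T$ to random horizons and to all radii at once. Its proof is in the Appendix.
\begin{lemma}
\label{l:stopped}
There is an absolute constant $c_1$ with the following property. Assume $f_0 = 0$ and $r(\cF_R) \le R$ for all $R > 0$. Then, for all predictable inputs, all bounded stopping times $N$, and all $\ve > 0$,
\[
    \E\sup_{f\in\cF}\left(2\ve\sum_{t=1}^N \sigma_t f(x_t) - c_1\rho(f)^2\right) \le \ve^2\,\E N~.
\]
\end{lemma}

\begin{theorem}
\label{th:main}
Let $K > 0$. If some filter guarantees $D_T(f) \le K^2\rho(f)^2$, then $r(\cF_R) \le KR$ for all $R > 0$. Conversely, if $r(\cF_R) \le KR$ for all $R > 0$, then some filter guarantees $D_T(f) \le c_1K^2\rho(f)^2$.
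\end{theorem}
\begin{proof}
For the first claim, run the filter on predictable inputs with $z_t = \eta\sigma_t$. Its predictions are predictable, so~\eqref{eq:linear} gives $2\eta\,\Rad_T(\cF_R) \le K^2R^2 + \eta^2T$. Now take $\eta = KR/\sqrt{T}$.

For the converse, subtract $f_0$ from all functions and outputs, and rescale $\rho$ so that $K = 1$. Define
\[
    U_\ve(\theta) = \sup_{x,N}\,\E\left[\sup_{f\in\cF}\left(2\langle\theta,f\rangle + 2\ve\sum_{t=1}^N\sigma_tf(x_t) - c_1\rho(f)^2\right) - \ve^2N\right]
\]
where $x$ is predictable and $N$ is a bounded stopping time. The function $U_\ve$ is convex. Taking $N = 0$ gives
\begin{equation}
\label{eq:major}
    U_\ve(\theta) \ge \sup_{f\in\cF}\bigl(2\langle\theta,f\rangle - c_1\rho(f)^2\bigr) \ge 0
\end{equation}
and Lemma~\ref{l:stopped} then gives $U_\ve(0) = 0$. By using an input $x$ first, and continuing almost optimally after each value of $\sigma_1$, we obtain
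\begin{equation}
\label{eq:step}
    \tfrac12U_\ve(\theta+\ve\delta_x) + \tfrac12U_\ve(\theta-\ve\delta_x) \le U_\ve(\theta) + \ve^2~.
\end{equation}
Backward induction shows that $U_\ve$ is the smallest function satisfying~\eqref{eq:major} and~\eqref{eq:step}.

If $U_\ve(\theta) < \infty$, these two inequalities show that $z \mapsto U_\ve(\theta+z\delta_x) - z^2$ is finite and concave on $\ve\Z$. So $U_\ve$ also satisfies~\eqref{eq:step} with step $2\ve$, and therefore $U_{2\ve} \le U_\ve$. Let $U$ be the increasing limit of $U_{2^{-j}}$. It is convex, satisfies~\eqref{eq:major}, and has $U(0) = 0$.

Suppose $U(\theta) < \infty$ and let $u(z) = U(\theta+z\delta_x)$. Passing to the limit, $u(z) + u(-z) \le 2u(0) + 2z^2$ for dyadic $z$, and $u(z) - z^2$ is concave on the dyadic rationals. Being convex and nonnegative, $u$ is then finite and continuous on $\R$, so $u(z) - z^2$ is concave on $\R$. It follows that $u$ is differentiable and that $u(z) \le u(0) + u'(0)z + z^2$. Hence Algorithm~\ref{alg:filter} is well defined, and $U(\theta_{t+1}) \le U(\theta_t) + 2z_t\hy_t + z_t^2$. Summing over $t$ and using~\eqref{eq:major},
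\[
    2\sum_{t=1}^Tz_tf(x_t) - c_1\rho(f)^2 \le U(\theta_{T+1}) \le \sum_{t=1}^T\bigl(2z_t\hy_t + z_t^2\bigr)
\]
which is the claim by~\eqref{eq:linear}.
\end{proof}
Extracting a potential from a martingale inequality is the method of \citet{Pis75} and of Burkholder, used in online learning by \citet{SST11} and \citet{FRS18}. Splitting increments into equal steps is a classical device for spaces of type~2 \citep{Jam78}. For general classes, \citet{RS17} showed that $\Rad_T = O(\sqrt{T})$ implies martingale type $p$ for each $p < 2$. Filtering requires the endpoint $p = 2$, with a penalty that varies over the class.

\begin{cor}
\label{cor:basic}
\textup{(a)} Every class $\cG$ with $0 < r(\cG) < \infty$ has a filter such that $D_T(g) \le c_1r(\cG)^2$ for all $g \in \cG$.

\textup{(b)} Let $w_0 \in S \subseteq \R^p$ and assume $\sup_x|f_w(x) - f_{w'}(x)| \le G\norm{w-w'}_2$ on $S$. Then some filter guarantees $D_T(f_w) \le c\,pG^2\norm{w-w_0}_2^2$ for all $w \in S$.
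\end{cor}
\begin{proof}
For (a), pick any $f_0 \in \cG$ and give penalty one to the other functions. For (b), we have $N(\cF_R,\ve) \le (1+2GR/\ve)^p$, and $N(\cF_R,\ve) = 1$ when $\ve \ge GR$. So~\eqref{eq:dudley} gives $r(\cF_R) \le c\sqrt{p}\,GR$.
\end{proof}
Part (b) already provides a global guarantee for networks with bounded weights, but it pays for every parameter. The next two sections remove this dependence or make it logarithmic.

In those sections $\cX = \R^d$, all functions vanish at the origin, and $X_T = \max_{t \le T}\norm{x_t}_2$. As in the linear result of \citet{OCC15}, the filters do not need to know $X_T$. Indeed, suppose that for each $X$ we can guarantee $D_T(f) \le X^2P(f)$ on inputs of norm at most $X$. Predict zero while $X_t = 0$. Afterwards, use the least power of two $X \ge X_t$, and restart whenever it changes. Excess energies add over restarts, so the total is at most $\frac{16}{3}X_T^2P(f)$. We may therefore treat the input bound as known in the proofs.

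\section{Sigmoidal networks}
\label{sec:smooth}
We now show that a bounded smooth activation $\phi$ increases $r$ by at most a constant factor. Chaining with approximations to $\phi(g(x_t))$ of accuracy $\alpha$ would pay the same amount at every scale $\alpha$, which is the source of the logarithm. We instead approximate $g(x_t)$ to accuracy $\alpha$ and replace $\phi$ by its tangent there. The error becomes $\alpha^2$, and the linear term of the tangent is learned by a filter for the inner class.

For the next two lemmas, fix a class $\cG$ with a filter such that $D_T \le C$ on $\cG$, where $C > 0$. Fix also predictable inputs $x_1,\dots,x_T$ and a function $g \in \cG$ that may depend on all of $\sigma_1,\dots,\sigma_T$. We write $g_t = g(x_t)$.

The first lemma, proved in the Appendix, supplies the approximations. It encodes $g$ by the corrections made to a learner, as in \citet{BPS09}. Allowing corrections only at random times removes the dependence on $T$, as in the fractional covers of \citet{ABDMNY21} and \citet{BDR21}.
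\begin{lemma}
\label{l:cover}
For each $\alpha \in (0,1]$ there are a random finite family $\cV$ of predictable sequences, independent of the signs, and a member $v \in \cV$, selected using all the signs, such that
\[
    \E\sum_{t=1}^T(g_t-v_t)^2\,\Ind{|g_t-v_t| > \alpha} \le \alpha^4T
\qquad\text{and}\qquad
    \E\ln|\cV| \le c\,\frac{C}{\alpha^2}\ln\frac{2}{\alpha}~.
\]
\end{lemma}
The second lemma handles an affine function of $g_t$ whose coefficients are selected in hindsight.
\begin{lemma}
\label{l:affine}
Let $(a,b,v)$ be selected, using all the signs, from $n$ triples of predictable sequences, each satisfying $|a_t| \le 4$. If $\lambda,\nu > 0$ and $\lambda\nu \le 1/256$, then
\[
    \E\sum_{t=1}^T\sigma_t\bigl(b_t + a_t(g_t-v_t)\bigr)
\le
    \frac{C}{2\lambda} + \lambda\,\E\sum_{t=1}^Ta_t^2 + \frac{\ln n}{\nu} + 2\nu\,\E\sum_{t=1}^T\bigl(b_t^2 + a_t^2(g_t-v_t)^2\bigr)~.
\]
\end{lemma}
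\begin{proof}
For each triple run a copy of the filter, with predictions $u_t$ and updates
\[
    z_t = \lambda\sigma_ta_t + 4\lambda\nu\,a_t^2(v_t-u_t)~.
\]
The second term pulls $u_t$ towards $v_t$. For a fixed triple, $u$ is predictable. Since $16\lambda\nu a_t^2 \le 1$, we have $z_t^2 \le 2\lambda^2a_t^2 + 2\lambda\nu a_t^2(v_t-u_t)^2$. Also, $2(v_t-u_t)(g_t-u_t) \ge (v_t-u_t)^2 - (g_t-v_t)^2$. Substituting into~\eqref{eq:linear} and dividing by $2\lambda$, we get, for every triple and every outcome of the signs,
\[
    \sum_t\sigma_ta_t(g_t-u_t)
\le
    \frac{C}{2\lambda} + \lambda\sum_ta_t^2 + 2\nu\sum_ta_t^2(g_t-v_t)^2 - \nu\sum_ta_t^2(u_t-v_t)^2~.
\]
On the other hand, \eqref{eq:max} applied to $h_t = b_t + a_t(u_t-v_t)$ gives
\[
    \E\sum_t\sigma_th_t \le \frac{\ln n}{\nu} + \nu\,\E\sum_t\bigl(b_t^2 + a_t^2(u_t-v_t)^2\bigr)~.
\]
Adding the two inequalities cancels the terms in $(u_t-v_t)^2$.
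\end{proof}

\begin{theorem}
\label{th:smooth}
There is an absolute constant $c_2 \ge 1$ such that, if $|\phi| \le P$ and $\phi'$ is $Q$-Lipschitz with $P,Q > 0$, then every class $\cG$ satisfies
\[
    r(\phi\circ\cG) \le c_2\sqrt{PQ}\;r(\cG)~.
\]
\end{theorem}
\begin{proof}
By rescaling the argument and the value of $\phi$, assume $P = Q = 1$. Taylor's formula with step two then gives $|\phi'| \le 2$. We may assume $0 < r(\cG) < \infty$, since $r(\cG) = 0$ only for a single function. Corollary~\ref{cor:basic} provides a filter with $C = c_1r(\cG)^2$. Let $\kappa = \sqrt{C/T}$. It suffices to show that $\E\sum_t\sigma_t\phi(g_t) \le c\,\kappa T$ for all inputs and all $g$ as above. This is trivial if $\kappa \ge 1$, so assume $\kappa < 1$.

Let $\alpha_k = 2^{-k}$, and let $m \ge 0$ be the largest integer with $\alpha_m^2 \ge \kappa$. For $k = 0,\dots,m$ take $v^k \in \cV_k$ from Lemma~\ref{l:cover} with $\alpha = \alpha_k$. Dropping the index $t$, set $e^k = g - v^k$ and $\beta^k = |e^k|\,\Ind{|e^k| > \alpha_k}$. Then $|e^k| \le \alpha_k + \beta^k$ and $\E\sum_t(\beta^k)^2 \le \alpha_k^4T$. Consider the tangents
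\[
    \ell^k = \phi(v^k) + \phi'(v^k)\,e^k, \qquad \ell^{-1} = 0~.
\]
Since $|\phi(g) - \ell^m| \le (e^m)^2/2$, we have $\E\sum_t|\phi(g) - \ell^m| \le \alpha_m^2T \le 4\kappa T$. It remains to bound the contributions of the differences $\ell^k - \ell^{k-1} = b^k + a^ke^k$. Here $a^0 = \phi'(v^0)$, $b^0 = \phi(v^0)$ and, for $k \ge 1$,
\[
    a^k = \phi'(v^k) - \phi'(v^{k-1}), \qquad
    b^k = \phi(v^k) - \phi(v^{k-1}) - \phi'(v^{k-1})(v^k-v^{k-1})~.
\]
We claim that
\begin{equation}
\label{eq:moments}
    \E\sum_t(a^k)^2 \le c\,\alpha_k^2T
\qquad\text{and}\qquad
    \E\sum_t\bigl((b^k)^2 + (a^ke^k)^2\bigr) \le c\,\alpha_k^4T~.
\end{equation}
For $k = 0$ this follows from $|a^0| \le 2$ and $|b^0| \le 1$. For $k \ge 1$, let $\beta = \beta^k + \beta^{k-1}$ and $\Delta = 3\alpha_k + \beta$. Both $|v^k-v^{k-1}|$ and $|e^k|$ are at most $\Delta$. Therefore $|a^k| \le \min\{\Delta,4\}$, while $|b^k|$ and $|a^ke^k|$ are at most $\Delta\min\{\Delta,4\} \le 9\alpha_k^2 + 7\beta$. This proves~\eqref{eq:moments}.

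The triple $(a^k,b^k,v^k)$ is determined by a member of $\cV_{k-1}\times\cV_k$, or of $\cV_0$ if $k = 0$. So the number $n$ of possible triples satisfies $\E\ln n \le c(k+1)C/\alpha_k^2$. Conditionally on the families, apply Lemma~\ref{l:affine} with
\[
    \lambda = \frac{\kappa}{256\,\alpha_k^{1/2}} \qquad\text{and}\qquad \nu = \frac{\kappa}{\alpha_k^{5/2}}~.
\]
This is allowed because $\kappa^2 \le \alpha_k^4$. Using~\eqref{eq:moments} and $C = \kappa^2T$, we obtain
\[
    \E\sum_t\sigma_t\bigl(\ell^k - \ell^{k-1}\bigr) \le c\,(k+1)\,\alpha_k^{1/2}\,\kappa T~.
\]
The sum over $k$ is at most $c\,\kappa T$.
\end{proof}

Now consider a network with $L \ge 1$ hidden layers of arbitrary widths,
\[
    f_W(x) = W_L\,\phi\bigl(W_{L-1}\,\phi(\cdots\phi(W_0x))\bigr)
\]
where $\phi$ acts on each coordinate and $W_L$ has a single row. Let $\norm{W}$ be the largest norm of a row, measured in the $2$-norm for $W_0$ and in the $1$-norm for the other matrices.
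\begin{cor}
\label{cor:sigmoid}
Assume $\phi(0) = 0$, $|\phi| \le 1$, and $\phi'$ is $1$-Lipschitz, as is the case for $\tanh$. For every $B > 0$ and every initial guess $W^0$ with $\norm{W^0} \le B$, some filter guarantees
\[
    \sum_{t=1}^T\bigl(\hy_t - f_W(x_t)\bigr)^2
\le
    \sum_{t=1}^T\bigl(y_t - f_W(x_t)\bigr)^2 + (cB)^{2L}X_T^2\norm{W-W^0}^2
\]
for all $W$ with $\norm{W} \le B$, all $T$, and all data sequences.
\end{cor}
\begin{proof}
Restrict the inputs to norm at most $X$. Let $g_{l,i}$ be the $i$-th coordinate computed right after multiplication by $W_l$. Let $\cG_l$ collect these functions over all $i$ and all $\norm{W} \le B$. We have $r(\cG_0) \le BX$. By~\eqref{eq:hull} and Theorem~\ref{th:smooth},
\begin{equation}
\label{eq:net}
    r(\cG_l) \le (2c_2B)^l\,BX~.
\end{equation}
Next, fix a unit $(l,i)$ and consider only the functions $g_{l,i}$ with $\norm{W} \le B$ and $\norm{W-W^0} \le R$. Let $s_l$ be the maximum over $i$ of the value of $r$ on this class, so that $s_0 \le RX$. Write
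\[
    g_{l,i} = \sum_j(W^0_l)_{ij}\,\phi(g_{l-1,j}) + \sum_j(W_l-W_l^0)_{ij}\,\phi(g_{l-1,j})~.
\]
We apply subadditivity to the first sum and~\eqref{eq:hull} to the second. This gives
\[
    s_l \le c_2B\,s_{l-1} + 2c_2R\,r(\cG_{l-1}) \le c_2B\,s_{l-1} + (2c_2B)^lRX~.
\]
By induction $s_L \le 2(2c_2B)^LRX$, and Theorem~\ref{th:main} applies.
\end{proof}
Among bounds that do not depend on $d$, this one is optimal for $\tanh$ up to the factor $c^{2L}$. To see this, take $W^0 = 0$, one unit per layer, and weight $B$ in all layers but the first. The network is $\psi(w^\top x)$, where $\psi$ is odd and $\psi'(0) = B^L$. Present the coordinate vectors scaled by $X$, and choose each $w_t = \pm B/\sqrt{d}$ with sign opposite to $\hy_t$. With no noise, the total error is at least $d\,\psi(BX/\sqrt{d})^2$, which tends to $B^{2L+2}X^2$ as $d \to \infty$.

Inequality~\eqref{eq:net} also improves regret bounds. Given convex $1$-Lipschitz losses, drive the filter of Corollary~\ref{cor:basic}(a) with the loss derivatives multiplied by $-\eta$. Then~\eqref{eq:linear}, with the best $\eta$, gives regret at most $(cB)^LBX\sqrt{T}$ against these networks. The corresponding bound of \citet{RST15b} has a factor $\ln^{3/2}T$ for each hidden layer.

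\section{Rectified networks: upper and lower bounds}
\label{sec:relu}
In this section the activation is only assumed to be Lipschitz, the main example being the ReLU $[a]_+ = \max\{a,0\}$. Inputs lie in the unit ball of $\R^d$ unless $X_T$ appears in the bound.

\subsection{One hidden layer}
We follow the conditional law of the best weight vector as the signs are revealed, and charge each step to a loss of information. Such a charge appears in the analysis of \citet{RVR16}, and chaining of mutual information is due to \citet{AAV18}. The new ingredient is that the observations defining the chain are optimized anew at each step. At the optimum, any fixed direction is uncertain at only a bounded number of scales on average.

\begin{lemma}
\label{l:info}
For each $J \ge 1$ there is a function $V$ of finitely supported distributions on the unit ball of $\R^d$, satisfying $0 \le V \le 2\min\{J,\log_4d\} + c$, with the following property. Let $\sigma$ be a uniform sign, and let $w$ have law $\pi$ and conditional law $\pi_\sigma$. Then, for every $1$-Lipschitz $\phi$ and every $\norm{x}_2 \le 1$,
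\[
    \E\bigl[\sigma\,\phi(w^\top x)\bigr] \le \sqrt{40\bigl(V(\pi) - \E V(\pi_\sigma)\bigr)} + 2^{1-J}~.
\]
\end{lemma}
\begin{proof}
Let $\Sigma = \E\,ww^\top$, so that $\tr\,\Sigma \le 1$. Given matrices $Q_1,\dots,Q_J \succeq I_d$, let $Y_j = w + Q_j^{-1/2}Z_j$, where the $Z_j$ are independent standard Gaussian vectors. Write $Y_{1:j} = (Y_1,\dots,Y_j)$ and let $\MI$ denote mutual information. Define
\[
    \Psi(\pi,Q) = \sum_{j=1}^J\left(4^{-j}\,\MI(w;Y_{1:j}) + \frac{4^{-j}}{d}\ln\det Q_j + 4^j\,\tr\bigl(Q_j^{-1}\Sigma\bigr)\right),
\qquad
    V(\pi) = \min_Q\Psi(\pi,Q)~.
\]
All terms are nonnegative and continuous in $Q$, and the determinants make the sublevel sets compact. So the minimum is attained.

To bound $V$, take $Q_j = q_jI_d$ with $q_j = 4^j\max\{1,4^j/d\}$. Since $q_1+\dots+q_j \le 2q_j$, the capacity of the Gaussian channel gives $\MI(w;Y_{1:j}) \le \frac{d}{2}\ln(1+2q_j/d)$. The determinant terms have a bounded sum. If $4^j \le d$, the other two terms are at most one each. If $s = 4^j/d > 1$, they add up to at most $\bigl(1+\frac12\ln(1+2s^2)\bigr)/s$, and these quantities also have a bounded sum. This proves the stated range of $V$.

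From now on, $Q$ is a minimizer for $\pi$. Fix $j$ and $a \in \R^d$. Replacing $Q_j$ by $Q_j + \eta aa^\top$, with $\eta > 0$, is equivalent by sufficiency to making the extra observation $\sqrt{\eta}\,a^\top w + Z$, with $Z$ standard Gaussian. For each $i \ge j$, this increases $\MI(w;Y_{1:i})$ by at most
\[
    \frac{\eta}{2}\,\E\,\mathrm{Var}\bigl(a^\top w \mid Y_{1:i}\bigr) \le \frac{\eta}{2}\,\E\bigl(a^\top(w-Y_j)\bigr)^2 = \frac{\eta}{2}\,a^\top Q_j^{-1}a~.
\]
The value of $\Psi$ cannot decrease. Dividing its change by $\eta$ and letting $\eta \to 0$, we get
\[
    4^j\,a^\top Q_j^{-1}\Sigma Q_j^{-1}a \le \left(\frac23+\frac1d\right)4^{-j}\,a^\top Q_j^{-1}a~.
\]
As $a$ is arbitrary, $Q_j \succeq 16^j\Sigma/2$. The linear estimator $\Sigma(\Sigma+Q_j^{-1})^{-1}Y_j$ of $w$ therefore has error matrix
\[
    \Sigma^{1/2}\bigl(I_d+\Sigma^{1/2}Q_j\Sigma^{1/2}\bigr)^{-1}\Sigma^{1/2}
\preceq
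    \Sigma\bigl(I_d+16^j\Sigma^2/2\bigr)^{-1} =: E_j~.
\]
Let $h = \phi(w^\top x)$, $h_0 = \E h$, $h_j = \E[h \mid Y_{1:j}]$, and $\delta_j = \E(h-h_j)^2$. Since $\phi$ is $1$-Lipschitz, $\delta_0 \le 1$ and $\delta_j \le x^\top E_jx$. All the $E_j$ are diagonal in an eigenbasis of $\Sigma$, so
\begin{equation}
\label{eq:scales}
    \sum_{j=1}^J4^j\delta_j \le \sup_{\lambda > 0}\sum_{j\ge1}\min\left\{4^j\lambda,\frac{2}{4^j\lambda}\right\} \le \frac{8\sqrt2}{3} < 4~.
\end{equation}

Pinsker's inequality gives $\E\bigl(\E[\sigma \mid Y_{1:j}]\bigr)^2 \le 2\,\MI(\sigma;Y_{1:j})$. Also, $\E(h_j-h_{j-1})^2 \le \delta_{j-1}$ and $\E\,\sigma h_0 = 0$. Telescoping, and then using the Cauchy-Schwarz inequality and~\eqref{eq:scales},
\[
    \E\,\sigma h
\le
    \sum_{j=1}^J\sqrt{2\,\MI(\sigma;Y_{1:j})\,\delta_{j-1}} + \sqrt{\delta_J}
\le
    \sqrt{40\sum_{j=1}^J4^{-j}\,\MI(\sigma;Y_{1:j})} + 2^{1-J}~.
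\]
Finally, the observations are independent of $\sigma$ given $w$, so $\MI(\sigma;Y_{1:j}) = \MI(w;Y_{1:j}) - \MI(w;Y_{1:j} \mid \sigma)$. The other terms of $\Psi$ are affine in $\pi$. Hence the last sum equals $\Psi(\pi,Q) - \E\,\Psi(\pi_\sigma,Q)$, which is at most $V(\pi) - \E V(\pi_\sigma)$.
\end{proof}

For a network $f(x) = \sum_ja_j[w_j^\top x]_+$ of any width, we use the path norm $\rho(f) = \sum_j|a_j|\norm{w_j}_2$ as penalty, with $f_0 = 0$.
\begin{theorem}
\label{th:lip}
Every $1$-Lipschitz $\phi$ satisfies $\Rad_T(\phi\circ\cH) \le c\sqrt{T\ln(2\min\{d,T\})}$. Moreover, some filter guarantees
\[
    D_T(f) \le c\,\ln(2d)\,X_T^2\,\rho(f)^2
\]
simultaneously for all ReLU networks $f$ with one hidden layer.
\end{theorem}
\begin{proof}
Fix predictable inputs, let $w$ maximize $\sum_t\sigma_t\phi(w^\top x_t)$, and let $\pi_t$ be its law given $\sigma_1,\dots,\sigma_t$. Take $J = \max\{1,\lceil\log_4T\rceil\}$, and apply Lemma~\ref{l:info} at each step conditionally on the past. The expected decrements of $V(\pi_t)$ telescope, so Jensen's inequality gives
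\[
    \E\sum_{t=1}^T\sigma_t\,\phi(w^\top x_t) \le \sqrt{40\,T\,V(\pi_0)} + 2\sqrt{T}~.
\]
This is the first claim. By homogeneity and~\eqref{eq:hull}, the networks with $\rho(f) \le R$ have $r \le c\sqrt{\ln(2d)}\,XR$ on inputs of norm at most $X$. The second claim now follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{A matching lower bound}
The function $|w^\top x| = [w^\top x]_+ + [-w^\top x]_+$ is a network with two units and path norm $2\norm{w}_2$. It allows an adversary to reveal half of the bits of $w$ while revealing nothing about the sign of any linear function of $w$.
\begin{theorem}
\label{th:lower}
Let $k \ge 1$ and $2^k \le d$. For every filter there are a unit vector $w$ and a sequence of unit inputs, with outputs $y_t = |w^\top x_t|$, such that $\sum_t(\hy_t-y_t)^2 \ge k/4$. Moreover, if $4^k \le T$, then $\Rad_T\bigl(|\cdot|\circ\cH\bigr) \ge \frac14\sqrt{kT}$.
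\end{theorem}
\begin{proof}
There is one stage for each $n = 2^k,2^{k-1},\dots,2$. At the start of stage $n$ we have orthonormal vectors $v_1,\dots,v_n$ such that all the vectors
\[
    w = \frac{1}{\sqrt{n}}\sum_{i=1}^ns_iv_i, \qquad s \in \{-1,+1\}^n
\]
are consistent with the past. For $i = 1,\dots,n/2$ present $x = (v_{2i-1}+v_{2i})/\sqrt2$. Then
\[
    |w^\top x| = \frac{1+\tau_i}{\sqrt{2n}} \qquad\text{where}\quad \tau_i = s_{2i-1}s_{2i}~.
\]
The signs $\tau_i$ can be chosen freely, one at a time. Once they are chosen, the vectors $v_i' = (v_{2i-1}+\tau_iv_{2i})/\sqrt2$ are orthonormal, and $w = (n/2)^{-1/2}\sum_is_{2i-1}v_i'$ with all the $s_{2i-1}$ still free. So the next stage can begin.

Against a filter, choose $\tau_i$ to make the output as far as possible from the prediction. Each squared error is at least $1/(2n)$, so each stage contributes at least $1/4$.

For the second claim, repeat each input of stage $n$ exactly $m = \lfloor2T/(kn)\rfloor \ge T/(kn)$ times. Let $\tau_i$ be the sign of the sum of the corresponding $\sigma_t$, breaking ties arbitrarily. The inputs are predictable and occupy at most $T$ steps, and we pad them with zeros. The constant part of $|w^\top x|$ contributes zero in expectation. A sum of $m$ signs has mean absolute value at least $\sqrt{m/2}$, by Khintchine's inequality. So each of the $k$ stages contributes at least $\frac{n}{2}\sqrt{m/2}\big/\sqrt{2n} \ge \frac14\sqrt{T/k}$.
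\end{proof}
Thus, for ReLU networks with one hidden layer, the least coefficient in~\eqref{eq:gain} satisfies
\[
    \frac{\lfloor\log_2d\rfloor}{16} \le \Lambda \le c\ln(2d) \qquad\text{for every gain } \gamma \ge 1~.
\]
In particular, no finite gain is attainable on the unit ball of an infinite-dimensional Hilbert space, in contrast with Corollary~\ref{cor:sigmoid}. Since $\Rad_T(\cH) \le \sqrt{T}$, the theorem also rules out any inequality $\Rad_T(\phi\circ\cG) \le c\,\Rad_T(\cG)$ valid for all classes and all $1$-Lipschitz $\phi$.

\subsection{Several hidden layers}
For deeper ReLU networks, Theorem~\ref{th:smooth} gives a polylogarithmic dependence on the size of the network.
\begin{cor}
Consider the networks $f_W$ of Section~\ref{sec:smooth} with ReLU activations and $p$ weights in total. For every $B > 0$, some filter guarantees $D_T(f_W) \le \bigl(c\ln(2p)\bigr)^{2L}B^{2L+2}X_T^2$ for all $\norm{W} \le B$.
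\end{cor}
\begin{proof}
By homogeneity take $B = X = 1$, so that the classes $\cG_l$ are bounded by one. Let $\psi_k(a) = \sqrt{a^2+4^{-k}}$ and $m = \lceil\log_2p\rceil$, and write
\[
    2[a]_+ = a + \psi_0(a) + \sum_{k=1}^m\bigl(\psi_k(a)-\psi_{k-1}(a)\bigr) + \bigl(|a|-\psi_m(a)\bigr)~.
\]
On $[-1,1]$, the function $\psi_0$ agrees with a bounded function having a Lipschitz derivative. The $k$-th difference is bounded by $2^{-k}$ and its second derivative by $2^k$. So Theorem~\ref{th:smooth} applies to each of these terms with an absolute constant. The last term is $1$-Lipschitz and bounded by $1/p$. Each unit is $(L+1)$-Lipschitz in $W$ and $L+1 \le p$, so $N(\cG_l,\ve) \le p(1+2p/\ve)^p$. By~\eqref{eq:dudley}, the last term then contributes at most $c$. Hence $r(\cG_l) \le c\ln(2p)\,r(\cG_{l-1}) + c$, and we conclude by Corollary~\ref{cor:basic}(a).
\end{proof}

\section{Conclusions}
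A nonlinear model shares the unit gain of LMS exactly when its balls have sequential Rademacher complexity of order $R\sqrt{T}$. Sigmoidal networks meet this condition uniformly in their widths and input dimension. ReLU networks with one hidden layer meet it at a price of order $\ln d$, which no filter can avoid.

Some questions remain. Our results concern the existence of filters, and we know of no efficient way to evaluate the potential of Theorem~\ref{th:main} for networks. We have not characterized the models whose best gain is finite but larger than one. Finally, we do not know whether the factor $c^{2L}$ in Corollary~\ref{cor:sigmoid} is needed, or which power of the logarithm is correct for deep ReLU networks.

\appendix
\section*{Technical lemmas}
\begin{proof}[Proof of Lemma~\ref{l:stopped}]
Dividing all functions and penalties by $\ve$ preserves the hypothesis, so let $\ve = 1$. Since $0 \in \cF_R$, the bound $\Rad_1(\cF_R) \le R$ implies $|f| \le 2R$ on $\cF_R$. In particular, functions with $\rho(f) = 0$ vanish.

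Fix $R > 0$ and $n \ge 1$. Let $S_t = \sup_{f\in\cF_R}\sum_{s \le t}\sigma_sf(x_s)$ and $S^* = \max_{t \le n}S_t$. The process $S_t$ is a nonnegative submartingale with increments at most $2R$, and $\E S_n \le R\sqrt{n}$. By Doob's inequality, it exceeds $2R\sqrt{n}$ within $n$ steps with probability at most $1/2$. When it first does so, its value is at most $4R\sqrt{n}$. Restart the sum at that time and repeat the argument conditionally on the past. The supremum is subadditive over consecutive intervals, so $\P\bigl(S^* > 4kR\sqrt{n}\bigr) \le 2^{-k}$ for all integers $k \ge 0$. Integrating,
\begin{equation}
\label{eq:tail}
    \E[S^*-u]_+ \le 12R\sqrt{n}\;2^{-u/(4R\sqrt{n})} \qquad\text{for all } u \ge 0~.
\end{equation}
For $A > 0$ define
\[
    G_n = \max_{t \le n}\,\sup_{f\in\cF}\left(\sum_{s=1}^t\sigma_sf(x_s) - A\,\rho(f)^{3/2}n^{1/4}\right) \ge 0~.
\]
Split $\cF$ into the shells $R/4 < \rho(f) \le R$, with $R = 4^j\sqrt{n}$ and $j \in \Z$. On the $j$-th shell the subtracted term is at least $A\,8^{j-1}n$. Hence~\eqref{eq:tail} gives
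\[
    \E G_n \le 12n\sum_{j\in\Z}4^j\,2^{-A2^j/32}~.
\]
The series converges and tends to zero as $A \to \infty$. Fix an absolute constant $A$ for which $\E G_n \le n/8$.

Now split time into the blocks $\{2^i,\dots,2^{i+1}-1\}$ for $i \ge 0$, and let $G^{(i)}$ be the variable $G_{2^i}$ computed on block $i$. For every $f$,
\[
    \sum_{t=1}^N\sigma_tf(x_t)
\le
    \sum_{i\,:\,2^i \le N}\Bigl(G^{(i)} + A\,\rho(f)^{3/2}2^{i/4}\Bigr)
\le
    \sum_{i\,:\,2^i \le N}G^{(i)} + 7A\,\rho(f)^{3/2}N^{1/4}~.
\]
The event $\{N \ge 2^i\}$ is determined before block $i$ starts. So the last sum has expectation at most $\frac18\E\sum_{2^i \le N}2^i \le \frac14\E N$. By Young's inequality, $14A\rho^{3/2}N^{1/4} \le N/2 + c_1\rho^2$ for an absolute constant $c_1$. Multiplying the display by two completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Let $M$ contain each $t \le T$ independently with probability $q = \min\{1,2C/(\alpha^4T)\}$, and independently of the signs. For each vector $j \in \Z^T$ supported on $M$ with $\norm{j}_1 \le 2C/\alpha^2$, run the filter with updates $z_t = \alpha j_t$. If $u_t$ are its predictions, put the predictable sequence $v_t = u_t + \alpha j_t$ in $\cV$.

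We select $j$ one coordinate at a time. Let $e_t = g_t - u_t$. If $t \in M$ and $|e_t| > \alpha$, let $j_t$ be an integer nearest to $e_t/\alpha$. Otherwise let $j_t = 0$. At a corrected step, $2z_te_t - z_t^2 = e_t^2 - (e_t-z_t)^2 \ge \frac34e_t^2$. Hence~\eqref{eq:linear} gives
\begin{equation}
\label{eq:budget}
    \sum_{t \in M}e_t^2\,\Ind{|e_t| > \alpha} \le \frac43C~.
\end{equation}
At such a step we also have $|j_t| \le \frac32e_t^2/\alpha^2$. So $\norm{j}_1 \le 2C/\alpha^2$, and the selected sequence belongs to $\cV$.

By construction, $|g_t-v_t| \le |e_t|$ for all $t$, and $|g_t-v_t| \le \alpha$ for $t \in M$. This proves the first bound when $q = 1$. Suppose $q < 1$. Given the signs, $e_t$ depends only on $M \cap \{1,\dots,t-1\}$. Taking expectations in~\eqref{eq:budget} thus gives
\[
    \E\sum_{t=1}^Te_t^2\,\Ind{|e_t| > \alpha} \le \frac{4C}{3q} \le \alpha^4T~.
\]
It remains to count the vectors $j$. With $s = \alpha^2/2$,
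\[
    |\cV| \le s^{-2C/\alpha^2}\left(\sum_{i\in\Z}s^{|i|}\right)^{|M|} \le s^{-2C/\alpha^2}e^{4s|M|}~.
\]
Since $\E|M| \le 2C/\alpha^4$, we obtain $\E\ln|\cV| \le \frac{2C}{\alpha^2}\ln\frac{2}{\alpha^2} + \frac{4C}{\alpha^2}$.
\end{proof}

\end{document}
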